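\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
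\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}

\title{Matrix Balancing Beyond Diagonal Scalings\\ via a Noncommutative Laplacian Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix balancing reduces the Frobenius norm of a matrix by a diagonal similarity, and admits near-linear time algorithms. Allowing block-diagonal or arbitrary similarities, acting on several matrices at once, gives a noncommutative problem whose version with prescribed imbalances contains operator scaling. Known general algorithms for this problem either take $\mathrm{poly}(1/\eps)$ iterations or run Newton's method in $n^2$ unknowns, at a cost of about $n^{2\omega}$ per step. We give a randomized algorithm that $\eps$-balances $k$ matrices of size $n\times n$ in $\tilde\cO(kn^{\omega}\min\{1/\eps,R\})$ arithmetic operations, where $R$ is the \emph{logarithm} of the condition number of an exact solution. It also solves operator scaling to high accuracy in $\tilde\cO(kn^\omega R)$ operations. The main ingredient is a noncommutative analog of fast Laplacian solvers. It solves the Newton system, which has up to $n^2$ unknowns, with $\tilde\cO(k)$ multiplications of $n\times n$ matrices. Its preconditioner consists of random products of unitary matrices.
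\end{abstract}

\section{Introduction}

Similar matrices have the same eigenvalues but can have very different norms. Osborne~\cite{osborne} turned this observation into a preconditioner: replace $A$ by the matrix $M=DAD^{-1}$ of least Frobenius norm, where $D$ ranges over diagonal matrices. The minimizer is \emph{balanced}, meaning that each row has the same Euclidean norm as the corresponding column. Variants of this step are a standard part of eigenvalue software~\cite{parlett}.

A diagonal $D$ removes only the imbalance that is visible in the given basis. A matrix is balanced in every orthonormal basis exactly when it is normal, and approaching such a matrix requires general similarities~\cite{mirsky,eberlein}. Block-diagonal similarities lie between these extremes and are used in robust control~\cite{packard}. Balancing several matrices by one similarity yields canonical forms for matrix product states~\cite{acuaviva} and for quiver representations~\cite{king}. One problem covers all of these cases.

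Fix a partition $n=n_1+\dots+n_b$. Let $\bB$ be the set of complex block-diagonal matrices with these block sizes, and let $\Pi$ be the map that zeroes out the off-diagonal blocks of a matrix.

\begin{problem}\label{prob}
Given $A_1,\dots,A_k\in\C^{n\times n}$, find an invertible $D\in\bB$ such that the matrices $M_e=DA_eD^{-1}$ have equal row and column Gram matrices
\[
r(M):=\Pi\Big(\sum_{e}M_eM_e^*\Big),\qquad c(M):=\Pi\Big(\sum_{e}M_e^*M_e\Big).
\]
\end{problem}

The solutions are the minimizers of $\varphi(D):=\sum_e\|DA_eD^{-1}\|_F^2$. We call $D$ an \emph{$\eps$-balancing} if
\begin{equation}\label{eq:eps}
\|r(M)-c(M)\|_1\le\eps\,\varphi(D),
\end{equation}
where $\|\cdot\|_1$ is the trace norm. For one matrix and blocks of size one, this is the usual $\ell_1$ criterion for the nonnegative matrix $(|A_{ij}|^2)$. Prescribing a nonzero value for $r(M)-c(M)$ gives a slightly more general problem. It contains operator scaling~\cite{gurvits}, which underlies algorithms for noncommutative rank~\cite{ggow} and orbit closure intersection~\cite{aglow}.

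The diagonal case is well understood. Cai, Altschuler, and Diakonikolas~\cite{cad} proved that Osborne's cyclic algorithm meets~\eqref{eq:eps} after $\cO(\eps^{-1}\log\kappa\cdot\min\{\eps^{-1},\mathtt d\})$ passes over the input. Here $\kappa$ measures the spread of the entries and $\mathtt d$ is the diameter of the sparsity graph. They stress that a preconditioner should not cost more than the eigenvalue computation that follows it. A polynomial dependence on $1/\eps$ is unavoidable for Osborne's iteration~\cite{ory}, but Newton's method removes it, at the price of a factor $\mathtt d$~\cite{cmtv,alow}. Newton's method is affordable here for a specific reason. The Hessian of $\varphi$ is a graph Laplacian, and Laplacian systems can be solved in near-linear time~\cite{st}.

With large blocks, this reason disappears. First-order methods still cost only $\cO(kn^\omega)$ per iteration, where $\omega$ is the exponent of matrix multiplication, but their iteration bounds are polynomial in $1/\eps$~\cite{ggow,bfgoww}. Second-order methods depend polylogarithmically on $1/\eps$~\cite{aglow,bfgoww,hnw}, but their Hessian acts on a space of dimension $\Theta(n^2)$ and is no longer the Laplacian of a graph. It takes $n^4$ operations to write down and about $n^{2\omega}$ to invert by generic methods. This is the square of the cost of an eigenvalue computation.

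\subsection{Contribution}

We show that a second-order step can be taken at essentially the cost of a first-order step. Two parameters describe the input. Let $\kappa\ge2$ be a finite upper bound on $\varphi(I)/\inf\varphi$. Let $R\ge1$ be such that some exact balancing $D$ has $\cond(D):=\|D\|\|D^{-1}\|\le e^R$, with $R=\infty$ if there is none. In the diagonal case one can take $\kappa$ as in~\cite{cad} and $R=\cO(\mathtt d\log\kappa)$.

\begin{theorem}[Main result]\label{thm:main}
There is a randomized algorithm that, given an instance of Problem~\ref{prob}, the bounds $\kappa$ and $R$, and $\eps,\delta\in(0,1)$, finds an $\eps$-balancing with probability at least $1-\delta$ using
\[
k\,n^{\omega}\cdot\min\{1/\eps,\,R\}\cdot\polylog\big(kn\kappa/(\eps\delta)\big)
\]
arithmetic operations.
\end{theorem}

Thus, whenever a balancing with polynomially bounded condition number exists, high accuracy costs $\tilde\cO(k)$ matrix multiplications. No spectral gap is assumed. The theorem follows from a result on prescribed imbalances (Theorem~\ref{thm:opt}), which also gives the following.

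\begin{corollary}[Operator scaling]\label{cor:op}
Let $C_1,\dots,C_k\in\C^{n\times n}$. For invertible $X,Y$, write $\tilde C_e=XC_eY^{-1}$ and
\[
\mathrm{err}(X,Y)=\Big\|\sum_e\tilde C_e\tilde C_e^*-I\Big\|_1+\Big\|\sum_e\tilde C_e^*\tilde C_e-I\Big\|_1 .
\]
Suppose that $\mathrm{err}(X_*,Y_*)=0$ for some $X_*,Y_*$ with condition numbers at most $e^R$, where $R\ge1$. Then $X,Y$ with $\mathrm{err}(X,Y)\le\eps$ can be found with probability at least $1-\delta$ in $kn^\omega R\cdot\polylog(knR/(\eps\delta))$ arithmetic operations.
\end{corollary}

The number of Newton steps here is $\tilde\cO(R)$, as in~\cite{aglow}. The improvement is in the cost of a step, which for small $k$ drops from about $n^{2\omega}$ to about $n^\omega$. It comes from the following solver.

\begin{theorem}[Noncommutative Laplacian solver]\label{thm:solver}
Let $S_1,T_1,\dots,S_k,T_k$ be Hermitian $n\times n$ matrices of norm at most one. Let $\cS$ be the self-adjoint operator on $\C^{n\times n}$ with
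\[
\ip{X}{\cS X}=\sum_{e=1}^k\|S_eX-XT_e\|_F^2,
\]
and suppose that $\cS\succeq\lambda I$. Given $\lambda,\eta,\delta\in(0,1)$, one can construct a self-adjoint linear operator $\cZ$ such that $\|\cZ-\cS^{-1}\|\le\eta$ with probability at least $1-\delta$. Constructing $\cZ$ and applying it to a matrix each take $kn^\omega\polylog(kn/(\lambda\eta\delta))$ arithmetic operations.
\end{theorem}

If $S_e=T_e$ and $X$ is diagonal, this quadratic form is that of a weighted graph Laplacian. If $k=1$, the system is solved by diagonalizing $S_1$ and $T_1$. Theorem~\ref{thm:solver} covers the general case, in which the matrices share no eigenbasis.

These results are stated in exact arithmetic, and we do not analyze bit complexity. They do not exploit sparsity, so the specialized algorithms remain faster for diagonal $D$. The logarithmic factors are large, and we make no claim about practical performance.

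\paragraph*{Analysis overview.}
A Cayley transform replaces each pair $(S_e,T_e)$ by a pair of unitary matrices. Up to scaling and a constant factor, $\cS$ then becomes the Laplacian of a random walk whose steps are unitary maps $X\mapsto UXV^*$. These maps act on $n^2$ dimensions, but two of them can be composed in $\cO(n^\omega)$ operations. Following the strategy of Peng and Spielman~\cite{ps}, we invert the Laplacian by repeatedly passing to a power of the walk and sparsifying it. Our sparsifier is simple: the next list of steps consists of $\tilde\cO(k)$ random words of polylogarithmic length in the current list.

The difficulty is to show that so few words suffice at every level. The generic guarantee for sparsification in dimension $n^2$ requires at least $n^2$ samples, and the triangle inequality lets the required number grow by a factor at each level. We instead track an operator norm, the \emph{leverage} of the list. Taking any power of the walk increases it by at most an additive constant (Lemma~\ref{lem:leverage}). A forward-backward martingale decomposition then shows that it controls each individual random word (Lemma~\ref{lem:word}). Together these facts close the recursion.

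A Newton step for $\varphi$ must also be small in operator norm. The resolvents of the Hessian satisfy a maximum principle, and we use it to split the ideal step into logarithmically many scales. At a single scale, a good step is found by smoothing the gradient, clipping its eigenvalues, and smoothing again (Lemma~\ref{lem:descent}).

\subsection{Further Related Work}

\paragraph*{Diagonal balancing.}
Runtime bounds for Osborne's algorithm and its variants appear in~\cite{ss,ory,ap,cad}. Our outer loop is the box-constrained Newton method of~\cite{cmtv,alow}, in the geodesic form of~\cite{aglow}. Cohen et al.~\cite{cmtv} handle the box constraint through a chain of Schur complements and the maximum principle for graphs. Our use of resolvents adapts that idea to a setting with no vertices to eliminate. Diagonal scaling problems can also be approached through minimum-cost flow, for which very fast algorithms are now available~\cite{cklpps,flow}. Those algorithms rely on the underlying graph.

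\paragraph*{Noncommutative scaling.}
B\"urgisser et al.~\cite{bfgoww} give first- and second-order algorithms for norm minimization under general group actions, including Problem~\ref{prob}. Like~\cite{aglow,bfgoww}, we add a regularizer to keep the iterates bounded. First-order methods for operator scaling converge linearly under a spectral gap assumption~\cite{klr}, and overrelaxed variants are studied in~\cite{estu}. The closest result to Corollary~\ref{cor:op} that we know is due to Jambulapati, Li, and Tian~\cite{jlt}. They implement Newton's method without forming the Hessian in the special case of frame scaling, where the Hessian is an ordinary graph Laplacian.

\paragraph*{Laplacian solvers and sparsification.}
Our preconditioner has the form of the squaring chain of~\cite{ps}. Sparsifying powers by sampling walks appears in~\cite{cclpt}, and derandomized squaring in~\cite{rv}. Fast solvers extend to connection Laplacians with small blocks~\cite{klpss}. All of these work with explicit sparse matrices, whereas $\cS$ has $n^4$ nonzero entries in general. Random generators are known to give expanders~\cite{ar} and sparsifiers of Cayley graphs~\cite{hlmpz}, with sizes that depend on the order of a finite group. Our proof uses the martingale decomposition of Lyons and Zheng~\cite{lz}, in the way that Naor et al.~\cite{npss} use it to bound Markov type. For methods for general multi-term matrix equations, see the survey~\cite{simoncini}.

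\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notation.}
We write $\|\cdot\|$ for the operator norm and $\ip XY=\tr(X^*Y)$. Linear operators on matrices are normed with respect to this inner product. The real space of Hermitian matrices in $\bB$ is denoted by $\bH$. We assume $n\ge2$ and set $\ell=\lceil\log_2n\rceil$. We fix $\omega>2$ such that $n\times n$ matrices can be multiplied, and hence inverted, in $\cO(n^\omega)$ operations. Square roots, exponentials, and logarithms of scalars count as single operations.

\paragraph*{Convex optimization reformulation.}
Let $\Sigma=\diag(\sigma_1I_{n_1},\dots,\sigma_bI_{n_b})$ be a real target with $\tr\Sigma=0$. For invertible $D\in\bB$ define
\[
f(D):=\varphi(D)-\ip{\Sigma}{\log(D^*D)}=\varphi(D)-\sum_i\sigma_i\log\det(D_i^*D_i).
\]
Problem~\ref{prob} is the case $\Sigma=0$. The function $f$ is unchanged if $D$ is multiplied by a nonzero scalar, or on the left by a unitary in $\bB$. The spectrum of $\log(D^*D)$ lies in an interval of length $2\log\cond(D)$, so
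\begin{equation}\label{eq:linear}
|f(D)-\varphi(D)|\le\|\Sigma\|_1\log\cond(D).
\end{equation}
At a given $D$, define the gradient $g\in\bH$ and the self-adjoint Hessian $\cH:\bH\to\bH$ by
\[
g:=r(M)-c(M)-\Sigma,\qquad \ip{H}{\cH H}=\cE(H):=\sum_e\|HM_e-M_eH\|_F^2 .
\]
Note that $0\preceq\cH\preceq4\varphi(D)I$ and $\cE(H)\le4\varphi(D)\|H\|^2$. The next lemma collects standard facts~\cite{aglow,bfgoww}.

\begin{lemma}\label{lem:local}
Let $D,D'\in\bB$ be invertible and let $H\in\bH$.
\begin{enumerate}
\item The function $t\mapsto f(e^{tH/2}D)$ is convex, with derivative $\ip gH$ at $t=0$.
\item If $\|H\|\le1/2$, then $\ip gH+\frac13\cE(H)\le f(e^{H/2}D)-f(D)\le\ip gH+\cE(H)$.
\item There is $Y\in\bH$ with $f(D')=f(e^{Y/2}D)$ and $\|Y\|\le\log\cond(D)+\log\cond(D')$. In particular, if $g=0$ then $D$ minimizes $f$.
\item For $t\in(0,1/2]$, we have $\|g\|_1\le(f(D)-\inf f)/t+4t\varphi(D)$.
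\end{enumerate}
\end{lemma}
\begin{proof}
In an eigenbasis of $H$, with eigenvalues $h_1,\dots,h_n$,
\begin{equation}\label{eq:geodesic}
f(e^{tH/2}D)-f(D)=\sum_{e,u,v}|(M_e)_{uv}|^2\big(e^{t(h_u-h_v)}-1\big)-t\ip\Sigma H .
\end{equation}
This gives the first claim. It also gives the second, because $x+x^2/3\le e^x-1\le x+x^2$ on $[-1,1]$. For the third, take the polar decomposition $D'D^{-1}=Ue^{Y/2}$ and subtract a scalar from $Y$ to center its spectrum. For the fourth, apply the second with $H=-t\,\mathrm{sign}(g)$.
\end{proof}

To bound the iterates, we append $2\ell$ matrices to the input. Index coordinates by $0,\dots,n-1$. For $1\le j\le\ell$, let $Q_j$ be the diagonal sign matrix that records the $j$th bit of the index, and let $Q_{\ell+j}$ be the cyclic shift by $2^{j-1}$. Put $\psi(D):=\sum_{j=1}^{2\ell}\|DQ_jD^{-1}\|_F^2$. Appending the matrices $\sqrt\nu\,Q_j$ replaces $\varphi$ by $\varphi+\nu\psi$.

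\begin{lemma}\label{lem:pad}
For every invertible $D$, we have $1\le\psi(D)\le2\ell n\cond(D)^2$ and $\cond(D)\le n\,\psi(D)^\ell$.
\end{lemma}
\begin{proof}
The first claim holds because each $Q_j$ is unitary. Every matrix unit $E_{uv}$ is a product of at most $\ell$ of the shifts and $\ell$ projections $(I\pm Q_j)/2$. After conjugation by $D$, each factor has norm at most $\psi(D)^{1/2}$. Since $E_{uv}$ has rank one,
\[
\cond(D)^2\le\|D\|_F^2\|D^{-1}\|_F^2=\sum_{u,v}\|DE_{uv}D^{-1}\|^2\le n^2\psi(D)^{2\ell}.\qedhere
\]
\end{proof}

\paragraph*{Matrix concentration.}
We use two standard inequalities for random $d\times d$ matrices.

\begin{fact}[Matrix Chernoff~\cite{tropp12}]\label{fact:chernoff}
Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $\rho$, with $aI\preceq\E Y\preceq a'I$ and $a\ge0$. For $\gamma\in(0,1]$,
\[
\Pr[\lambda_{\min}(Y)<(1-\gamma)a]\le de^{-\gamma^2a/(2\rho)},\qquad
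\Pr[\lambda_{\max}(Y)>(1+\gamma)a']\le de^{-\gamma^2a'/(3\rho)}.
\]
\end{fact}

\begin{fact}[Matrix Freedman~\cite{tropp11}]\label{fact:freedman}
Let $X_t$ be martingale differences with $\|X_t\|\le\rho$. Suppose that $\sum_t\E_{t-1}X_tX_t^*$ and $\sum_t\E_{t-1}X_t^*X_t$ have norm at most $v$ almost surely. Then
\[
\Pr\Big[\Big\|\sum_tX_t\Big\|\ge x\Big]\le2d\exp\Big(\frac{-x^2}{2v+2\rho x/3}\Big).
\]
In particular, this probability is at most $2de^{-L}$ for $x=\sqrt{2vL}+\frac23\rho L$.
\end{fact}

\section{A Noncommutative Laplacian Solver}\label{sec:solver}

In this section we prove Theorem~\ref{thm:solver}. We first build a preconditioner for an arbitrary list of unitary operators, accessing them only through products and applications to vectors.

\subsection{Preconditioning by random words}

Let $\cU$ be a finite list of unitary operators on $\C^d$. A \emph{step} of $\cU$ is the following random operator $U$. With probability $1/2$ it is $I$. Otherwise it is a uniformly random member of $\cU$ or the adjoint of that member, with equal probability. Thus $U$ and $U^*$ have the same distribution. Define
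\[
\Phi:=\E U,\qquad \cL:=I-\Phi=\frac1{4|\cU|}\sum_{V\in\cU}(V-I)^*(V-I).
\]
Then $0\preceq\Phi\preceq I$. We call $\cL$ the Laplacian of $\cU$ and assume that it is invertible. The \emph{leverage} of $\cU$ is
\[
\tau:=\big\|\E\,(U-I)\cL^{-1}(U-I)^*\big\| .
\]
Every value of $U$ satisfies $(U-I)^*(U-I)\preceq4|\cU|\cL$, and the operator defining $\tau$ has trace $2d$. Hence
\begin{equation}\label{eq:crude}
\|(U-I)\cL^{-1/2}\|^2\le4|\cU|\qquad\text{and}\qquad2\le\tau\le2|\cU| .
\end{equation}

A \emph{random word} of length $B$ is a product $V=U_1\cdots U_B$ of independent steps. Define
\[
\cK:=I-\Phi^B=\tfrac12\E\,(V-I)^*(V-I),\qquad F(V):=(V-I)\cK^{-1/2}.
\]
Then $\E F(V)^*F(V)=2I$. For $x\in[0,1)$ we have $1-x^B\ge Bx^B(1-x)$, and therefore
\begin{equation}\label{eq:K}
\cK^{-1}\preceq\tfrac1B\cL^{-1}+I .
\end{equation}
The first key fact is that the leverage grows only additively, however long the words are.

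\begin{lemma}[Leverage Lemma]\label{lem:leverage}
For every $B\ge1$, we have $\E F(V)F(V)^*\preceq(\tau+2)I$.
\end{lemma}
\begin{proof}
Expanding the product and using $\E V=\E V^*=\Phi^B$ gives
\begin{equation}\label{eq:expand}
\E\,(V-I)\cL^{-1}(V-I)^*=\E\,V\cL^{-1}V^*-\cL^{-1}+2\sum_{i=0}^{B-1}\Phi^i .
\end{equation}
The case $B=1$ shows that $\E\,U\cL^{-1}U^*\preceq\cL^{-1}+(\tau-2)I$. The map $X\mapsto\E\,UXU^*$ preserves the semidefinite order and fixes $I$. Applying it $B$ times gives $\E\,V\cL^{-1}V^*\preceq\cL^{-1}+B(\tau-2)I$. So~\eqref{eq:expand} is at most $B\tau I$. Now apply~\eqref{eq:K} and $\E\,(V-I)(V-I)^*=2\cK\preceq2I$.
\end{proof}

The second key fact is that the leverage also controls a single long word. The crude bound in~\eqref{eq:crude} enters only after division by $B$.

\begin{lemma}[Random Word Lemma]\label{lem:word}
Let $|\cU|\le N$ and $L\ge1$. With probability at least $1-4de^{-L}$,
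\[
\|F(V)\|^2\le6\tau L+18L^2N/B .
\]
\end{lemma}
\begin{proof}
Let $V_t=U_1\cdots U_t$ and $V_0=I$. Consider the forward and backward sums
\[
\cX=\sum_{t=1}^BV_{t-1}(U_t-\Phi)\cL^{-1/2},\qquad
\cX'=\sum_{t=1}^BV^*V_t(U_t^*-\Phi)\cL^{-1/2}.
\]
Since $V^*V_t=U_B^*\cdots U_{t+1}^*$, the sum $\cX'$ is the sum $\cX$ for the sequence $U_B^*,\dots,U_1^*$. So the two have the same distribution. Substituting $\Phi=I-\cL$ and telescoping,
\[
\cX=(V-I)\cL^{-1/2}+\sum_{t=0}^{B-1}V_t\cL^{1/2},\qquad
V\cX'=(I-V)\cL^{-1/2}+\sum_{t=1}^{B}V_t\cL^{1/2}.
\]
Subtracting cancels all but two terms of the remaining sums:
\begin{equation}\label{eq:fb}
2(V-I)\cL^{-1/2}=\cX-V\cX'+(V-I)\cL^{1/2}.
\end{equation}

The summands $X_t$ of $\cX$ are martingale differences. By~\eqref{eq:crude}, $\|X_t\|\le2\sqrt N+1\le3\sqrt N$. Their conditional second moments are
\begin{align*}
\E_{t-1}X_t^*X_t&=\cL^{-1/2}(I-\Phi^2)\cL^{-1/2}=I+\Phi\preceq2I\preceq\tau I,\\
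\E_{t-1}X_tX_t^*&=V_{t-1}\big(\E\,(U-I)\cL^{-1}(U-I)^*-\cL\big)V_{t-1}^*\preceq\tau I .
\end{align*}
By Fact~\ref{fact:freedman}, with probability at least $1-4de^{-L}$, both $\|\cX\|$ and $\|\cX'\|$ are at most $\sqrt{2B\tau L}+2L\sqrt N$. In that event, \eqref{eq:fb} gives $\|(V-I)\cL^{-1/2}\|\le\sqrt{2B\tau L}+3L\sqrt N$. Then by~\eqref{eq:K},
\[
\|F(V)\|^2\le\tfrac1B\|(V-I)\cL^{-1/2}\|^2+4\le4\tau L+18L^2N/B+4 .
\]
The claim follows because $\tau L\ge2$.
\end{proof}

We can now replace a list by a list of random words without increasing the bound on its size.

\begin{lemma}[One level]\label{lem:level}
Let $\gamma\in(0,1/2]$ and $L\ge1$ satisfy $16de^{-L}\le\gamma\lambda$. Set
\[
N=\lceil72\bar\tau L^2/\gamma^2\rceil,\qquad B=\lceil216L^3/\gamma^2\rceil .
\]
Suppose that $|\cU|\le N$, $\cL\succeq\lambda I$, and $\tau\le\bar\tau$. Let $\cU'$ consist of $N$ independent random words of length $B$. With probability at least $1-7Nde^{-L}$, its Laplacian and leverage satisfy
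\[
(1-\gamma)\cK\preceq2\cL'\preceq(1+\gamma)\cK,\qquad \tau'\le\frac{1+\gamma}{1-\gamma}\,(\tau+2).
\]
\end{lemma}
\begin{proof}
Consider the two sums
\[
Y=\frac1{2N}\sum_{V\in\cU'}F(V)^*F(V),\qquad
Y'=\frac1{2N}\sum_{V\in\cU'}\big(F(V)F(V)^*+F(V^*)F(V^*)^*\big).
\]
We have $Y=2\cK^{-1/2}\cL'\cK^{-1/2}$ and $\E Y=I$. Since $V^*$ is distributed as $V$, Lemma~\ref{lem:leverage} gives $\E Y'\preceq(\tau+2)I$.

Call a word bad if it violates the bound of Lemma~\ref{lem:word}, and delete the terms of bad words from both sums. Let $\rho=\gamma^2/(12L)$. Each remaining term of $Y$ has norm at most $3\tau L/N+9L^2/B\le\rho$. Each remaining term of $Y'$ has norm at most $2\rho$, because $F(V^*)=-V^*F(V)$. Deletion can only decrease the expectations. Since $\cK\succeq\cL$, every word has $\|F(V)\|^2\le4/\lambda$, so $\E Y$ decreases by at most $8de^{-L}/\lambda\le\gamma/2$.

Apply Fact~\ref{fact:chernoff} to the sums after deletion, with deviation $\gamma/2$ for the lower tail of $Y$ and deviation $\gamma$ for the upper tails of $Y$ and $Y'$. Each of these three bounds fails with probability at most $de^{-L}$. Some word is bad with probability at most $4Nde^{-L}$. Outside these events,
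\[
(1-\gamma)I\preceq Y\preceq(1+\gamma)I,\qquad\|Y'\|\le(1+\gamma)(\tau+2).
\]
This proves the first claim. That claim gives $(\cL')^{-1}\preceq\frac2{1-\gamma}\cK^{-1}$, so $\tau'\le\|Y'\|/(1-\gamma)$.
\end{proof}

\begin{proposition}\label{prop:group}
Let $\cU$ be a list of $k$ unitary operators on $\C^d$ with $\cL\succeq\lambda I$, where $0<\lambda\le1/8$, and let $\delta\in(0,1)$. One can construct a self-adjoint $\cZ_0$ that, with probability at least $1-\delta$, satisfies
\[
\tfrac1{11}\cL^{-1}\preceq\cZ_0\preceq\tfrac43\cL^{-1}.
\]
The construction uses $k\polylog(kd/(\lambda\delta))$ products and adjoints in the group generated by $\cU$. Applying $\cZ_0$ uses the same order of applications of group elements and vector operations.
\end{proposition}
\begin{proof}
Set $h=\lceil\log_2(1/\lambda)\rceil$, $\gamma=1/(4h)$, and $\bar\tau=5(k+h)$, and define $N,B$ as in Lemma~\ref{lem:level}. Take $L$ to be a large enough constant times $\log(kd/(\lambda\delta))$, so that $16de^{-L}\le\gamma\lambda$ and $7hNde^{-L}\le\delta$. Let $\cU_0=\cU$. For $0\le j<h$, let $\cU_{j+1}$ consist of $N$ independent random words of length $B$ in $\cU_j$, each multiplied out. This takes $\cO(hNB)$ group operations.

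We claim that, with probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:level} holds at every level. It suffices to check that its hypotheses persist. Since $\frac{1+\gamma}{1-\gamma}\le e^{3\gamma}$ and $\tau_0\le2k$, the leverages satisfy $\tau_j\le e^{3\gamma j}(2k+2j)\le\bar\tau$. Let $\lambda_j$ be the least eigenvalue of $\cL_j$. By~\eqref{eq:K} and $B\ge16$,
\[
\lambda_{j+1}\ge\frac14\cdot\frac{B\lambda_j}{1+B\lambda_j}\ge\min\{2\lambda_j,1/8\}.
\]
So $\lambda_j\ge\lambda$ throughout, which proves the claim. It also follows that $\frac18I\preceq\cL_h\preceq I$.

Define the polynomials $q(x)=\sum_{i<B}x^i$ and $p(x)=(1-q(x)/B)/(1-x)$. Then $p\ge0$ on $[0,1]$, and
\[
\cL_j^{-1}=p(\Phi_j)+\tfrac1B\,q(\Phi_j)\,\cK_j^{-1}\,q(\Phi_j).
\]
Accordingly, put $\cZ_h=I$ and
\[
\cZ_j=p(\Phi_j)+\tfrac1{2B}\,q(\Phi_j)\,\cZ_{j+1}\,q(\Phi_j).
\]
Lemma~\ref{lem:level} places $\frac12\cL_{j+1}^{-1}$ between $\frac1{1+\gamma}\cK_j^{-1}$ and $\frac1{1-\gamma}\cK_j^{-1}$. Since $p(\Phi_j)\succeq0$, backward induction gives
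\[
\tfrac18(1+\gamma)^{j-h}\cL_j^{-1}\preceq\cZ_j\preceq(1-\gamma)^{j-h}\cL_j^{-1}.
\]
The case $j=0$ implies the stated bounds. Applying $\cZ_j$ takes one application of $\cZ_{j+1}$ and $\cO(B)$ applications of $\Phi_j$, so the total cost is again $\cO(hNB)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:solver}}

Let $\theta(x)=(1+\mathrm ix)/(1-\mathrm ix)$. Let $\cU$ consist of the $k$ unitary operators $X\mapsto\theta(S_e)X\theta(T_e)^*$ on $\C^{n\times n}$, so that $d=n^2$. Every element of the group they generate has the form $X\mapsto UXV^*$ and is stored as the pair $(U,V)$. Products, adjoints, and applications therefore cost $\cO(n^\omega)$ each.

For $x,y\in[-1,1]$,
\[
|\theta(x)-\theta(y)|^2=\frac{4(x-y)^2}{(1+x^2)(1+y^2)}\in\big[(x-y)^2,\,4(x-y)^2\big].
\]
Also $\|\theta(S_e)X\theta(T_e)^*-X\|_F=\|\theta(S_e)X-X\theta(T_e)\|_F$. Expanding $X$ in eigenbases of $S_e$ and $T_e$, separately for each $e$, gives $\cS\preceq4k\cL\preceq4\cS$. Apply Proposition~\ref{prop:group} with $\lambda/(8k)$ in place of $\lambda$. Then $\cW=\cZ_0/(6k)$ satisfies $\frac1{66}\cS^{-1}\preceq\cW\preceq\cS^{-1}$. Richardson iteration applies the self-adjoint operator
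\[
\cZ=\sum_{i=0}^{t-1}\cW(I-\cS\cW)^i=\cS^{-1}-\cS^{-1/2}\big(I-\cS^{1/2}\cW\cS^{1/2}\big)^t\cS^{-1/2}
\]
using $\cO(t)$ applications of $\cW$ and $\cS$. An application of $\cS$ costs $\cO(kn^\omega)$. The error is at most $(65/66)^t/\lambda$, so $t=\cO(\log(2/(\lambda\eta)))$ suffices.\qed

\section{Runtime for Noncommutative Balancing}\label{sec:newton}

We first prove a more general statement, which allows a target $\Sigma$ and does not require $f$ to attain its infimum.

\begin{theorem}[Prescribed imbalances]\label{thm:opt}
Given $R\ge1$ and $\eps,\delta\in(0,1)$, Algorithm~\ref{alg} returns, with probability at least $1-\delta$, an invertible $D\in\bB$ with $\log\cond(D)=\cO((R+\log(n/\eps))\log n)$ and
\[
f(D)\le\min\big\{f(D'):D'\in\bB,\ \cond(D')\le e^R\big\}+\eps\big(\varphi(I)+\|\Sigma\|_1\big).
\]
It uses $kn^\omega R\cdot\polylog(knR/(\eps\delta))$ arithmetic operations.
\end{theorem}

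\subsection{Proof of Theorem~\ref{thm:opt}}

Rescale the input so that $\varphi(I)+\|\Sigma\|_1=1$. Let $D_*$ attain the minimum in the theorem. It exists by compactness, since $f$ is scale invariant. Set
\begin{equation}\label{eq:params}
\nu=\frac{\eps e^{-2R}}{8\ell n},\quad
\Gamma=R+2+\log n+2\ell\log\frac{5\ell}{\nu},\quad
J=\Big\lceil\log_2\frac{200n\Gamma^3}{\eps}\Big\rceil,\quad
K=2^{15}\Gamma J^2 .
\end{equation}
Append the matrices $\sqrt\nu\,Q_j$ to the input, and write $\hat\varphi=\varphi+\nu\psi$ and $\hat f=f+\nu\psi$. In this subsection, $M_e$, $g$, $\cH$, and $\cE$ refer to the enlarged input. By Lemma~\ref{lem:pad}, $\hat f$ exceeds $f$ by at most $\eps/4$ at both $I$ and $D_*$.

\begin{lemma}\label{lem:sublevel}
If $\hat f(D)\le2$, then $\log\cond(D)\le\Gamma-R-2$ and $\hat\varphi(D)\le\Gamma$. Consequently $\|g\|_F\le3\Gamma$ and $\|\cH\|\le4\Gamma$.
\end{lemma}
\begin{proof}
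By~\eqref{eq:linear} and Lemma~\ref{lem:pad},
\[
\nu\psi(D)\le\hat\varphi(D)\le2+\log\cond(D)\le2+\log n+\ell\log\psi(D)\le5\ell\sqrt{\psi(D)} .
\]
Thus $\psi(D)\le(5\ell/\nu)^2$. Substituting this into the same chain proves the first two bounds. Finally, $\|g\|_F\le\|g\|_1\le2\hat\varphi(D)+1$.
\end{proof}

For $-J\le j\le J$, let $\mu_j=2^{-j}$ and $\cR_j=\mu_j(\mu_jI+\cH)^{-1}$. These resolvents are contractions in the operator norm of matrices, and the solver applies them quickly.

\begin{lemma}[Maximum principle]\label{lem:max}
For every $Z\in\bH$, we have $\|\cR_jZ\|\le\|Z\|$.
\end{lemma}
\begin{proof}
Let $H=\cR_jZ$. Diagonalize $H$ by a unitary in $\bB$, and let $h_u$ be its largest eigenvalue. Let $P\in\bH$ project onto the corresponding basis vector. In this basis,
\[
\ip P{\cH H}=\sum_e\sum_{v\ne u}\big(|(M_e)_{uv}|^2+|(M_e)_{vu}|^2\big)(h_u-h_v)\ge0 .
\]
Pairing $\mu_jH+\cH H=\mu_jZ$ with $P$ gives $h_u\le\ip PZ\le\|Z\|$. The same argument applies to $-Z$.
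\end{proof}

\begin{lemma}\label{lem:resolvent}
Suppose that $\hat f(D)\le2$. With probability at least $1-\delta'$, one can construct a self-adjoint operator $\tilde\cR_j$ on $\bH$ with $\|\tilde\cR_j-\cR_j\|\le4^{-J}$. Construction and application take $kn^\omega\,\mathrm{poly}(J,\log(k/\delta'))$ operations.
\end{lemma}
\begin{proof}
Write $M_e=S_e+\mathrm iS_e'$ with $S_e,S_e'$ Hermitian. Let $\cS_0$ be the operator on $\C^{n\times n}$ with quadratic form $\sum_e(\|[S_e,X]\|_F^2+\|[S_e',X]\|_F^2)$. This form equals $\cE$ on $\bH$. The operator $\cS_0$ preserves Hermitian matrices, and $\|\cS_0\|\le4\Gamma$.

We enforce the block structure by a penalty. Let $\Lambda=\diag(I_{n_1},2I_{n_2},\dots,bI_{n_b})$, $t=8^J$, and $\mu=\mu_j$. Define $\cS$ by
\[
\ip X{\cS X}=\ip X{\cS_0X}+\mu\|X\|_F^2+t^2\|[\Lambda,X]\|_F^2 .
\]
After rescaling by $2^{-\cO(J)}$, this has the form in Theorem~\ref{thm:solver}, with $\cO(k+\ell)$ pairs and $\lambda=2^{-\cO(J)}$. The middle term corresponds to the pair $(\sqrt\mu I,0)$.

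Decompose $\C^{n\times n}=\bB\oplus\bB^\perp$. The penalty operator vanishes on $\bB$ and is at least $t^2I$ on $\bB^\perp$. So the Schur complement of $\cS$ onto $\bB$ differs from $\mu I+\Pi\cS_0\Pi$ by at most $16\Gamma^2/t^2$. Both operators are at least $\mu I$. Comparing their inverses shows that $\mu\Pi\cS^{-1}$ differs from $\cR_j$ on $\bH$ by at most $16\Gamma^2/(t^2\mu)\le4^{-J}/2$.

Use Theorem~\ref{thm:solver} to construct $\cZ$ with $\|\cZ-\cS^{-1}\|\le8^{-J}/2$. Let $\tilde\cR_jZ$ be the Hermitian part of $\mu\Pi\cZ Z$. This is the compression of $\mu\cZ$ to the real subspace $\bH$, so it is self-adjoint and has the required error.
\end{proof}

To clip eigenvalues using only arithmetic operations, we use the odd rational function
\[
\chi(y)=\frac14\sum_{i=0}^{2J}\frac{2^iy}{4^i+y^2}.
\]
For $y>0$, the $i$th summand is at most $\min\{y/2^i,2^i/y\}$. It is at least $2/5$ on $[2^i,2^{i+1}]$, and the zeroth summand is at least $y/2$ on $[0,1]$. Hence
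\begin{equation}\label{eq:chi}
\tfrac1{10}\min\{1,y\}\le\chi(y)\le\min\{1,y\}\qquad\text{for }0\le y\le4^J .
\end{equation}

\begin{algorithm}[t]
\caption{Noncommutative balancing}\label{alg}
\begin{algorithmic}
\STATE Normalize the input, set the parameters~\eqref{eq:params}, append the matrices $\sqrt\nu\,Q_j$, and set $D=I$
\FOR{$\lceil K\log(2\Gamma/\eps)\rceil$ iterations}
\STATE Compute the matrices $M_e$ and the gradient $g$
\FOR{$j=-J,\dots,J$}
\STATE Construct $\tilde\cR_j$, and set $G_j=\tilde\cR_jg$, \ $W_j=\chi(G_j/\mu_j)$, \ $\beta_j=\ip{G_j}{W_j}$
\ENDFOR
\STATE Choose $j$ maximizing $\beta_j$, and set $H=-\frac14\tilde\cR_jW_j$
\STATE Replace $D$ by $e^{H/2}D$, with the exponential series truncated after $\cO(J)$ terms
\ENDFOR
\STATE Return $D$
\end{algorithmic}
\end{algorithm}

Choose $\delta'$ so that all calls to Lemma~\ref{lem:resolvent} succeed together with probability at least $1-\delta$. From now on we assume that they do.

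\begin{lemma}[Descent Lemma]\label{lem:descent}
Suppose that $\hat f(D)\le2$, and let $\Delta=\hat f(D)-\hat f(D_*)$. The step $H$ of Algorithm~\ref{alg} satisfies $\|H\|\le1/2$ and $\hat f(e^{H/2}D)\le\hat f(D)$. If $\Delta\ge\eps/2$, then $\hat f(e^{H/2}D)\le\hat f(D)-2\Delta/K$.
\end{lemma}
\begin{proof}
We first bound the descent in terms of $\beta_j$. Since $\|G_j\|\le6\Gamma\le2^J$, the bounds~\eqref{eq:chi} apply to the eigenvalues of $G_j/\mu_j$. They give $\|W_j\|\le1$ and $\mu_j\|W_j\|_F^2\le\beta_j$. By Lemma~\ref{lem:max}, $\|H\|\le\frac14(1+4^{-J}\sqrt n)\le\frac12$. Since $\tilde\cR_j$ is self-adjoint, $\ip gH=-\beta_j/4$. Since $\cR_j\cH\cR_j\preceq(\mu_j/4)I$,
\[
\cE(\tilde\cR_jW_j)^{1/2}\le\big(\tfrac12\sqrt{\mu_j}+2\sqrt\Gamma\,4^{-J}\big)\|W_j\|_F\le\sqrt{\mu_j}\,\|W_j\|_F .
\]
So $\cE(H)\le\beta_j/16$, and Lemma~\ref{lem:local} yields
\begin{equation}\label{eq:descent}
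\hat f(e^{H/2}D)\le\hat f(D)-\tfrac3{16}\max_j\beta_j\le\hat f(D).
\end{equation}

Now suppose that $\Delta\ge\eps/2$. We show that some $\beta_j$ is large. By Lemmas~\ref{lem:local} and~\ref{lem:sublevel}, the direction from $D$ to $D_*$ has norm at most $\Gamma$. Let $Y$ be this direction divided by $2\Gamma$. Then $\|Y\|\le1/2$, and the first two parts of Lemma~\ref{lem:local} give $\ip gY+\frac13\cE(Y)\le-\Delta/(2\Gamma)$. Thus
\[
a:=-\ip gY\ge\frac{\Delta}{2\Gamma}\ge\frac\eps{4\Gamma},\qquad\cE(Y)\le3a .
\]

Next we split $Y$ into scales. Put $Z_J=Y$, and $Z_j=\frac12(I-\cR_{j+1})Y$ for $j<J$. The identity $\cR_j-\cR_{j+1}=\frac12\cR_j(I-\cR_{j+1})$ gives
\begin{equation}\label{eq:split}
Y=(I-\cR_{-J})Y+\sum_{j=-J}^J\cR_jZ_j .
\end{equation}
Every $Z_j$ satisfies
\begin{equation}\label{eq:Z}
\|Z_j\|\le1,\qquad\mu_j\|Z_j\|_F^2\le a .
\end{equation}
The first bound follows from Lemma~\ref{lem:max}. For $j<J$, the inequality $\mu x^2/(\mu+2x)^2\le x/8$ gives $\mu_j\|Z_j\|_F^2\le\cE(Y)/8\le a$. For $j=J$, use $2^{-J}n\le a$.

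Pair~\eqref{eq:split} with $-g$. By the choice of $J$, the first term contributes at most $6\Gamma^2\sqrt n\,2^{-J}\le a/4$. Replacing every $\cR_j$ by $\tilde\cR_j$ changes the sum by at most $9J\Gamma\sqrt n\,4^{-J}\le a/4$. There are at most $3J$ scales, so for some $j$,
\[
-\ip{G_j}{Z_j}\ge a/(6J).
\]
Let $x_1,\dots,x_n$ be the eigenvalues of this $G_j$, and put $s=\sum_u\min\{|x_u|,x_u^2/\mu_j\}$. Expand $\ip{G_j}{Z_j}$ in the eigenbasis of $G_j$. By~\eqref{eq:Z}, the terms with $|x_u|>\mu_j$ contribute at most $s$ in absolute value. By~\eqref{eq:Z} and the Cauchy--Schwarz inequality, the others contribute at most $\sqrt{sa}$. Hence $s+\sqrt{sa}\ge a/(6J)$, which forces $s\ge a/(144J^2)$. By~\eqref{eq:chi},
\[
\beta_j\ge\frac s{10}\ge\frac{\Delta}{2880\,\Gamma J^2}.
\]
Substituting into~\eqref{eq:descent} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
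Truncating the series for $e^{H/2}$ at degree $t\ge1$ produces $e^{H'/2}$, where $H'\in\bH$ commutes with $H$ and $\|H'-H\|=\cO(4^{-t})$. By~\eqref{eq:geodesic}, this changes $\hat f$ by $\cO(\Gamma4^{-t})$, which is at most $\eps/(4K)$ for a suitable $t=\cO(J)$.

Consider an iteration that starts with $\hat f(D)\le2$. By Lemma~\ref{lem:descent}, if $\Delta\ge\eps/2$ then the new gap is at most $(1-1/K)\Delta$. Otherwise the new gap is at most $3\eps/4$. Since $f(D_*)\le f(I)\le1$, induction shows that every iterate satisfies $\hat f(D)\le\max\{\hat f(I),\hat f(D_*)+3\eps/4\}\le2$.

By~\eqref{eq:linear}, $\hat f(D_*)\ge-R$, so the initial gap is at most $R+2\le\Gamma$. The gap therefore reaches $\eps/2$ within the allotted iterations and stays at most $3\eps/4$ afterwards. At the end,
\[
f(D)\le\hat f(D)\le\hat f(D_*)+3\eps/4\le f(D_*)+\eps .
\]
We have $\Gamma=\cO((R+\log(n/\eps))\log n)$, so Lemma~\ref{lem:sublevel} gives the bound on $\cond(D)$. Each of the $\cO(\Gamma J^3)$ iterations uses $\cO(J)$ calls to Lemma~\ref{lem:resolvent} and $\cO(k+J^2)$ further matrix operations. This gives the runtime.
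\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:op}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Sigma=0$ and normalize so that $\varphi(I)=1$. Then $\inf\varphi\ge1/\kappa$. The last part of Lemma~\ref{lem:local}, with $t=\eps/8$, shows that
\begin{equation}\label{eq:suffices}
\varphi(D)\le\inf\varphi+\frac{\eps^2}{16\kappa}\quad\Longrightarrow\quad D\text{ is an $\eps$-balancing.}
\end{equation}
An exact balancing minimizes $\varphi$. So if $R\le1/\eps$, it suffices to apply Theorem~\ref{thm:opt} with accuracy $\eps^2/(16\kappa)$.

If $R>1/\eps$, we balance a regularized input instead. Let $m=\lceil80\eps^{-1}\log(2\kappa)\rceil$. For $0\le i\le m$, set
\[
\nu_i=2^{-i}/(2\ell n),\qquad\varphi_i=\varphi+\nu_i\psi,\qquad w_i=\min\varphi_i .
\]
Since $\varphi_i(I)\le2$, Lemma~\ref{lem:pad} shows that each minimum is attained, at a matrix with $\log\cond\le\log n+\ell\log(2/\nu_i)=\cO(\ell(m+\ell))$. The values $w_i$ are nonincreasing and lie in $[1/\kappa,2]$. So at least half of the indices $i<m$ have $\log(w_i/w_{i+1})\le\eps/40$, and hence $w_i-w_{i+1}\le\eps w_i/40$.

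For such an index, apply Theorem~\ref{thm:opt} to find $D$ with $\varphi_i(D)\le w_i+\eps^2/(64\kappa)$. By~\eqref{eq:suffices} applied to $\varphi_i$, this $D$ is an $(\eps/2)$-balancing of the regularized input. Moreover, $w_{i+1}\le\varphi_i(D)-\frac12\nu_i\psi(D)$, so
\[
\nu_i\psi(D)\le2\Big(\frac\eps{40}+\frac\eps{64}\Big)w_i\le\frac\eps{10}\varphi_i(D).
\]
The appended matrices contribute at most $2\nu_i\psi(D)$ to the imbalance. The imbalance of the original input is therefore at most $0.7\eps\varphi_i(D)\le\eps\varphi(D)$.

A uniformly random index, with solver failure probability $1/2$, succeeds with probability at least $1/4$. The bound $0.7\eps\varphi_i(D)\le0.8\eps\varphi(D)$ leaves room to test~\eqref{eq:eps} with additive error $0.1\eps\varphi(D)$. The imbalance matrix has norm at most $2\varphi(D)$, so its trace norm can be computed to this accuracy by $\cO(\log(n/\eps))$ steps of the sign iteration $X\mapsto(3X-X^3)/2$. We repeat $\cO(\log(2/\delta))$ times and return a matrix that passes the test.
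\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:op}]
Normalize so that $\sum_e\|C_e\|_F^2=n$, rescaling $X_*$ accordingly. Use two blocks of size $n$, with
\[
A_e=\begin{pmatrix}0&C_e\\0&0\end{pmatrix},\qquad\Sigma=\diag(I,-I),\qquad D=\diag(X,Y).
\]
Then $\|g\|_1=\mathrm{err}(X,Y)$, so $D_*=\diag(X_*,Y_*)$ minimizes $f$. Since $\varphi(D_*)=n=\varphi(I)$, the intervals spanned by the singular values of $X_*$ and of $Y_*$ intersect. Hence $\cond(D_*)\le e^{2R}$.

Theorem~\ref{thm:opt} with accuracy $\eps'\le1/4$ gives $f(D)-\inf f\le3n\eps'$. By~\eqref{eq:linear}, it also gives $\varphi(D)=\cO(n(R+\log(n/\eps'))\log n)$. The last part of Lemma~\ref{lem:local}, with $t=\sqrt{\eps'}$, yields $\|g\|_1\le\sqrt{\eps'}\,(3n+4\varphi(D))$. This is at most $\eps$ for a suitable $\eps'=(\eps/(nR))^{\cO(1)}$.
\end{proof}

\subsection{Discussion and extensions}

It is instructive to compare Theorem~\ref{thm:main} with Osborne's own iteration, applied to blocks. Suppose that the diagonal blocks of all $A_e$ vanish and that the blocks $r_i,c_i$ of $r(M),c(M)$ are positive definite. Both properties are preserved by scaling. The block Osborne update multiplies $D_i$ on the left by the unique $G\succ0$ with $Gr_iG=G^{-1}c_iG^{-1}$. The argument of~\cite{cad} bounds the imbalance left after a cycle by the progress made during it, and it carries over to blocks.

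\begin{proposition}[Cyclic block Osborne]
Under these assumptions, for $\eps\in(0,1)$, cycling through the blocks produces an $\eps$-balancing within $\cO(\eps^{-2}\log\kappa)$ cycles.
\end{proposition}
\begin{proof}
Let $W=Gr_iG$. An update decreases $\varphi$ by $\tr((G-G^{-1})^2W)$. It changes $M$ in squared Frobenius norm by $\tr(((G-I)^2+(I-G^{-1})^2)W)$, which is no larger.

Let $\Delta$ be the decrease over one cycle, and let $\varphi$ be the value at its end. Block row and column $i$ are balanced just after their update. Each off-diagonal block of $M$ changes at most once after the first of its two indices is updated. So the squared changes to all block rows and columns, counted from their own updates, sum to at most $\Delta$. For matrices $P,P'$ of the same shape,
\[
\|PP^*-P'P'^*\|_1\le2\|P\|_F\|P-P'\|_F+\|P-P'\|_F^2 .
\]
Summing over block rows and columns and using the Cauchy--Schwarz inequality bounds the final imbalance by $2\sqrt{2\varphi\Delta}+\Delta$. This is at most $\eps\varphi$ unless $\Delta>\eps^2\varphi/16$, which can happen in only $\cO(\eps^{-2}\log\kappa)$ cycles.
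\end{proof}

With a bounded number of large blocks, one such cycle costs about $kn^\omega$ operations. Up to logarithmic factors, Theorem~\ref{thm:main} therefore saves a factor $1/\eps$ on every input, and removes the polynomial dependence on $\eps$ altogether when $R$ is finite.

\section{Conclusion}

Fast high-accuracy algorithms for diagonal balancing rest on the ability to solve Laplacian systems about as quickly as one can apply them. We have shown that the same is possible for noncommutative Laplacians. As a result, block balancing and operator scaling can be solved to high accuracy with $\tilde\cO(kR)$ matrix multiplications. Three questions remain: whether the factor $R$ can be removed, whether sparsity can be exploited, and what precision the algorithm needs in floating-point arithmetic.

\end{document}
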